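\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\eqdef}{\mathrel{\mathop:}=}

\begin{document}

\title{A Sort-and-Subtract Proof of the Error Bounds for Matrix-Vector Products with Deep ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Much of the approximation theory of deep learning rests on one fact: a rectified linear unit (ReLU) feedforward neural network (FNN) of fixed width can multiply, with an error exponentially small in its depth. Getu used this fact to approximate matrix-vector products in Lebesgue and Sobolev norms. The standard proofs approximate the square function first and then recover the product by polarization and rescaling. Is this detour needed? We show that it is not. Each layer of our network sorts two factors by magnitude, subtracts a constant from the larger one, and adds that constant times the smaller one to a running sum. The running sum plus the product of the factors never changes, while a bound on the factors is halved. These two observations prove Getu's real, complex, and Sobolev bounds in full, with explicit constants and without appeal to any earlier result on neural networks.
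\end{abstract}

\section{Introduction}
\subsection{Related Works}
Approximate multiplication is the usual way into polynomials, and hence into smooth functions, for rectified linear unit (ReLU) feedforward neural networks (FNNs). Yarotsky \cite{Yarotsky} showed that accuracy $\varepsilon$ costs only depth $O(\log\varepsilon^{-1})$. He expanded the dyadic interpolants of $t^2$ in Telgarsky's sawtooth functions \cite{Telgarsky} and wrote the product as a combination of squares. Economical versions are due to Schmidt-Hieber \cite{SH} and to Elbr\"achter \emph{et al.} \cite{EPGB}, and derivative bounds to Schwab and Zech \cite{SZ} and to G\"uhring \emph{et al.} \cite{GKP}. Recent accounts follow the same route \cite{PZ,Nagler}. Building on this line of work, Getu \cite{Getu} bounded the size of a ReLU FNN that receives a matrix and a vector and approximates their product.

Several authors have reworked the underlying argument. He \emph{et al.} \cite{HLX} identified Yarotsky's product with a finite element interpolant, whose error on each triangle has the form $(w-\alpha)(x-\beta)$. Despr\'es and Ancellin \cite{DA} obtained univariate polynomials from a contractive functional equation. Closest to us, Huybrechs \cite[Sec.~3]{Huybrechs} approximated $t^2$ by repeatedly folding an interval in half and keeping the exact remainder. He also treated multiplication, by combining folds with conditional statements compiled into ReLU layers. He pointed to multivariate folds, which had been used for radial functions in \cite{MS}, but did not pursue them.

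\subsection{Motivation and Context}
The shortest proof of Getu's bounds that we can assemble from these works has the following steps.
\begin{enumerate}
\item[(a)] Approximate $t^2$ on $[0,1]$, most briefly as in \cite{Huybrechs}.
\item[(b)] Express $wx$ through squares and combine their errors.
\item[(c)] Bring the arguments of the squares into $[0,1]$ and scale the output back, treating small domains separately so that the weights stay bounded \cite{EPGB}.
\item[(d)] Compose, add, and parallelize the resulting FNNs.
\item[(e)] For the Sobolev bound, estimate the derivative of the error in (a) and carry it through (b) and (c) by a chain rule.
\end{enumerate}
We work with the product itself. One induction, about as long as step (a) alone, replaces (a)--(c). Every hidden layer then has the same form, so the whole FNN can be written down at once in place of (d). The inequality that bounds the error also bounds its gradient, which replaces (e).

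Two ideas are borrowed. Folding with an exact remainder appears in \cite{Huybrechs}. Moving a constant from one factor into a running sum is classical shift-and-add multiplication. That algorithm branches discontinuously on the digits of a factor, and Liang and Srikant \cite{LS} accordingly use threshold units to extract digits. Our observation is that sorting the two factors, which is a continuous operation, can take the place of this branch.

\subsection{Contributions}
This paper makes two contributions.
\begin{enumerate}
\item We give a short, self-contained proof of \cite[Theorem~1]{Getu} and of its complex version \cite[Corollary~2]{Getu}.
\item We read off the Sobolev bound \cite[Theorem~2]{Getu} from the same recursion.
\end{enumerate}
What is new is the proof. The rates are known, and so is the function that our FNN computes (Remark~\ref{rem:sawtooth}).

Sec.~\ref{sec:prelim} fixes the definitions and Sec.~\ref{sec:problem} explains the idea and the target. Sec.~\ref{sec:theory} states the results, Sec.~\ref{sec:example} illustrates them, and Sec.~\ref{sec:conclusion} concludes. The appendices contain the complete proofs.

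\textit{Notation:} vectors and matrices are set in bold, with entries $x_j$ and $w_{i,j}$. We write $[n]\eqdef\{1,\ldots,n\}$ and $\rho(t)\eqdef\max\{t,0\}$, and apply $\rho$ to vectors entrywise. Throughout, $m,n$ are positive integers and $D>0$.

\section{Preliminaries}
\label{sec:prelim}
\subsection{The Mathematics of FNNs}
We keep the model and the size measures of \cite{Getu}.
\begin{definition}
A ReLU FNN of depth $\mathcal{L}(\bm{\Phi})=L\geq2$ is a map
\[
\bm{\Phi}=\bm{A}_L\circ\rho\circ\bm{A}_{L-1}\circ\cdots\circ\rho\circ\bm{A}_1
\]
with affine $\bm{A}_l:\mathbb{R}^{N_{l-1}}\to\mathbb{R}^{N_l}$. Its width is $\mathcal{W}(\bm{\Phi})\eqdef\max_{0\leq l\leq L}N_l$, and it has $\mathcal{N}(\bm{\Phi})\eqdef\sum_{l=0}^LN_l$ neurons. Its weights are the matrix entries and biases of the $\bm{A}_l$. The number of nonzero weights is $\mathcal{M}(\bm{\Phi})$, and their largest absolute value is $\mathcal{B}(\bm{\Phi})$.
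\end{definition}
The only facts that we need about $\rho$ are
\begin{equation}
\label{eq:relu}
t=\rho(t)-\rho(-t),\qquad |t|=\rho(t)+\rho(-t).
\end{equation}

\subsection{Function Norms and Spaces}
Let $f=(f_1,\ldots,f_m)$ be Lipschitz on a cube. Then $\|f\|_{L^\infty}\eqdef\max_i\sup|f_i|$. The Sobolev norm $\|f\|_{\bm{\mathcal{W}}^{1,\infty}}$ is the maximum of $\|f\|_{L^\infty}$ and the essential suprema of all $|\partial_lf_i|$. For such $f$, the weak partial derivatives agree almost everywhere with the classical ones.

\section{Matrix-Vector Product Approximation}
\label{sec:problem}
\subsection{Problem Motivation}
An FNN can multiply by a constant $c$ exactly. The identity $ab=cb+(a-c)b$ therefore trades the product $ab$ for the product $(a-c)b$. This is progress when $a$ is nonnegative and is the larger factor. We can always arrange that, because swapping the factors or negating both leaves their product unchanged.

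Explicitly, define the \emph{sorted pair} $(p,q)$ of $(a,b)\in\mathbb{R}^2$ by
\begin{equation}
\label{eq:sort}
p\eqdef\frac{|a+b|+|a-b|}{2},\quad q\eqdef\frac{|a+b|-|a-b|}{2}.
\end{equation}
The four sign patterns of $(a+b,a-b)$, together with $p\pm q=|a\pm b|\geq0$, show that
\begin{equation}
\label{eq:sorted}
(p,q)\in\{\pm(a,b),\ \pm(b,a)\}\quad\text{and}\quad p\geq|q|.
\end{equation}
In particular, $pq=ab$, $\,p+|q|=|a|+|b|$, and $|q|=\min\{|a|,|b|\}$.

\subsection{Problem Formulation}
An FNN $\bm{\Phi}(\bm{W},\bm{x})$ receives the $n(m+1)$ entries of $\bm{W}\in\mathbb{R}^{m\times n}$ and $\bm{x}\in\mathbb{R}^n$ and has $m$ outputs. Errors are measured on the cube where every input lies in $[-D,D]$, or on its interior for the Sobolev norm. (In \cite{Getu} this domain is written $[-D,D]^{2n}$, one row of $\bm{W}$ at a time.)

For each $\varepsilon\in(0,1/2)$, \cite[Theorem~1]{Getu} asserts that there are a constant $C>0$ and an FNN that has $L^\infty$ error at most $\varepsilon$, vanishes when $\bm{W}=\bm{0}$ or $\bm{x}=\bm{0}$, and satisfies
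\begin{equation}
\label{eq:target}
\begin{gathered}
\mathcal{L}(\bm{\Phi})\leq C\log_2(nD^2/\varepsilon),\qquad\mathcal{W}(\bm{\Phi})\leq12mn,\\
\mathcal{B}(\bm{\Phi})\leq\max\{4,2D^2\}.
\end{gathered}
\end{equation}
This presupposes $nD^2>\varepsilon$, since otherwise the depth bound is not positive. Our formulation covers every $\varepsilon>0$.

\section{The Simplified Deep Approximation Theory}
\label{sec:theory}
\subsection{Error Bounds in Lebesgue Norms}
Put $c_k\eqdef2^{-k}D$. Given $w,x\in\mathbb{R}$, start from $(a_0,b_0,s_0)\eqdef(w,x,0)$. With $(p_k,q_k)$ the sorted pair of $(a_k,b_k)$, set
\begin{equation}
\label{eq:step}
\boxed{(a_{k+1},b_{k+1},s_{k+1})\eqdef(p_k-c_k,\ q_k,\ s_k+c_kq_k).}
\end{equation}

\begin{proposition}[\textbf{Sort and subtract}]
\label{prop:main}
For every $k\geq0$:
\begin{enumerate}
\item[(i)] $wx=s_k+a_kb_k$;
\item[(ii)] if $|w|,|x|\leq D$, then $|a_k|+|b_k|\leq2c_k$, and hence $|wx-s_k|\leq c_k^2$;
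\item[(iii)] if $wx=0$, then $s_k=0$.
\end{enumerate}
\end{proposition}
\noindent\textit{Proof.} See Appendix~\ref{app:prop}.

\smallskip
One step of \eqref{eq:step} costs one layer, which gives the main theorem.

\begin{theorem}
\label{thm:main}
For every $\varepsilon>0$ there is a ReLU FNN $\bm{\Phi}:\mathbb{R}^{n(m+1)}\to\mathbb{R}^m$ with
\begin{gather*}
\mathcal{L}(\bm{\Phi})\leq2\max\{1,\log_2(nD^2/\varepsilon)\},\\
\mathcal{W}(\bm{\Phi})\leq6mn,\qquad\mathcal{B}(\bm{\Phi})\leq\max\{1,D\},
\end{gather*}
such that $\bm{\Phi}(\bm{0},\bm{x})=\bm{\Phi}(\bm{W},\bm{0})=\bm{0}$ for all $\bm{W},\bm{x}$, and
\[
\|\bm{\Phi}(\bm{W},\bm{x})-\bm{W}\bm{x}\|_{L^\infty}\leq\varepsilon.
\]
\end{theorem}
\noindent\textit{Proof.} See Appendix~\ref{app:main}.

\begin{corollary}
\label{cor:complex}
For every $\varepsilon>0$ there is a ReLU FNN $\bm{\Phi}:\mathbb{R}^{2n(m+1)}\to\mathbb{R}^{2m}$ that maps the real and imaginary parts of $\bm{W}\in\mathbb{C}^{m\times n}$ and $\bm{x}\in\mathbb{C}^n$ to those of $\bm{W}\bm{x}$ with $L^\infty$ error at most $\varepsilon$. It vanishes when $\bm{W}=\bm{0}$ or $\bm{x}=\bm{0}$, and
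\begin{gather*}
\mathcal{L}(\bm{\Phi})\leq2\max\{1,\log_2(2nD^2/\varepsilon)\},\\
\mathcal{W}(\bm{\Phi})\leq24mn,\qquad\mathcal{B}(\bm{\Phi})\leq\max\{1,D\}.
\end{gather*}
\end{corollary}
\noindent\textit{Proof.} See Appendix~\ref{app:complex}.

\begin{remark}
Since $\max\{1,D\}\leq\max\{4,2D^2\}$, Theorem~\ref{thm:main} gives \eqref{eq:target} with the absolute constant $C=2$ whenever $nD^2\geq2\varepsilon$. For $\varepsilon<nD^2<2\varepsilon$, our FNN has the least possible depth, namely $2$. Then \eqref{eq:target} holds with $C=2/\log_2(nD^2/\varepsilon)$, as the quantifiers of \cite{Getu} allow. In the same way, Corollary~\ref{cor:complex} gives \cite[Corollary~2]{Getu}, which asks for depth $C\log_2(4nD^2/\varepsilon)$, width $48mn$, and weights at most $\max\{4,2D^2\}$.
\end{remark}

\begin{remark}
\label{rem:sawtooth}
The following link with earlier work is not used in the proofs. Let $g_k$ be the $k$-th iterate of $t\mapsto1-|2t-1|$, and let $t_\pm\eqdef|w\pm x|/(2D)$. Induction on \eqref{eq:layer1} below gives $|a_k\pm b_k|=2c_k(1-g_k(t_\pm))$ for $k\geq1$. Hence, for $K\geq1$, we have $s_K=D^2(f(t_+)-f(t_-))$, where $f(t)=t-\sum_{k=1}^{K-1}4^{-k}g_k(t)$ is Yarotsky's interpolant of $t^2$. So \eqref{eq:step} arrives at the approximate product of \cite{EPGB,PZ} without any analysis of $f$ or of the $g_k$.
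\end{remark}

\subsection{Error Bounds in Sobolev Norms}
The factors $a_k$ and $b_k$ are, up to order and sign, the partial derivatives of the error. Proposition~\ref{prop:main}(ii) thus bounds these too.

\begin{proposition}
\label{prop:grad}
The function $e_k(w,x)\eqdef wx-s_k$ is Lipschitz on $[-D,D]^2$, and $|\partial_we_k|+|\partial_xe_k|\leq2c_k$ almost everywhere on that square.
\end{proposition}
\noindent\textit{Proof.} See Appendix~\ref{app:sob}.

\smallskip
This yields \cite[Theorem~2]{Getu}. Its two constants, which depend on $m$, $n$, and $D$ there as well, become explicit.

\begin{theorem}
\label{thm:sob}
Let $R\eqdef\max\{1,2D,nD^2\}$. For every $\varepsilon\in(0,1/2)$ there is a ReLU FNN $\bm{\Phi}:\mathbb{R}^{n(m+1)}\to\mathbb{R}^m$ with
\[
\mathcal{L}(\bm{\Phi}),\,\mathcal{M}(\bm{\Phi}),\,\mathcal{N}(\bm{\Phi})\leq24mn\big(\log_2\varepsilon^{-1}+\log_2(4R)\big),
\]
such that $\bm{\Phi}(\bm{0},\bm{x})=\bm{\Phi}(\bm{W},\bm{0})=\bm{0}$ for all $\bm{W},\bm{x}$, and
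\[
\|\bm{\Phi}(\bm{W},\bm{x})-\bm{W}\bm{x}\|_{\bm{\mathcal{W}}^{1,\infty}}\leq\varepsilon.
\]
\end{theorem}
\noindent\textit{Proof.} See Appendix~\ref{app:sob}.

\section{Worked Examples}
\label{sec:example}
The recursion can be run by hand. For $D=8$ and $(w,x)=(5,-3)$, every row below has $s_k+a_kb_k=-15$.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$k$ & $c_k$ & $(a_k,b_k)$ & $(p_k,q_k)$ & $s_k$\\ \hline
0 & $8$ & $(5,-3)$ & $(5,-3)$ & $0$\\
1 & $4$ & $(-3,-3)$ & $(3,3)$ & $-24$\\
2 & $2$ & $(-1,3)$ & $(3,-1)$ & $-12$\\
3 & $1$ & $(1,-1)$ & $(1,-1)$ & $-14$\\
4 & $1/2$ & $(0,-1)$ & $(1,0)$ & $-15$\\ \hline
\end{tabular}
\end{center}

The real-valued experiment of \cite{Getu} has $(m,n,D,\varepsilon)=(8,4,2,2^{-5})$ and trains an FNN of depth $10$ and width $384$. For these parameters, Appendix~\ref{app:main} specifies an FNN of depth $6$ and width $144$, with weights at most $2$ in absolute value and worst-case error at most $2^{-6}$.

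\section{Concluding Remarks and Research Outlook}
\label{sec:conclusion}
The error bounds of \cite{Getu} follow from the identity $wx=s_k+a_kb_k$ and the inequality $|a_k|+|b_k|\leq2^{1-k}D$. The proof of Theorem~\ref{thm:main} uses only that each output is a sum of $n$ products of two inputs. It therefore applies unchanged to the matrix-matrix and two-tensor products mentioned in the outlook of \cite{Getu}, with $m$ the number of outputs and $n$ the length of each sum. We do not know whether a product of three or more factors admits an equally direct recursion.

\appendices

\section{Proof of Proposition~\ref{prop:main}}
\label{app:prop}
All claims hold for $k=0$. We pass from $k$ to $k+1$ using \eqref{eq:sorted}.

(i) By \eqref{eq:step},
\[
s_{k+1}+a_{k+1}b_{k+1}=s_k+p_kq_k=s_k+a_kb_k.
\]

(ii) We have $|q_k|\leq p_k\leq2c_k-|q_k|$. Subtracting $c_k$ gives $|p_k-c_k|\leq c_k-|q_k|$, that is,
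\[
|a_{k+1}|+|b_{k+1}|\leq c_k=2c_{k+1}.
\]
The error bound follows from (i) and $|ab|\leq(|a|+|b|)^2/4$.

(iii) If $a_kb_k=0$, then the smaller factor $q_k$ is zero. Hence $s_{k+1}=s_k$ and $a_{k+1}b_{k+1}=0$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
Run \eqref{eq:step} on every pair $(w_{i,j},x_j)$, $i\in[m]$, $j\in[n]$. Mark its variables by the superscript $ij$, and put $S_k^i\eqdef\sum_js_k^{ij}$. Let $\bm{z}_k$ list the $2mn+m$ numbers $a_k^{ij}\pm b_k^{ij}$ and $S_k^i$. Then $\bm{z}_0$ is linear in the input, with coefficients $0,\pm1$. By \eqref{eq:sort} and \eqref{eq:step},
\begin{subequations}
\label{eq:layer}
\begin{gather}
a_{k+1}^{ij}\pm b_{k+1}^{ij}=|a_k^{ij}\pm b_k^{ij}|-c_k,\label{eq:layer1}\\
S_{k+1}^i=S_k^i+\frac{c_k}{2}\sum_{j=1}^n\big(|a_k^{ij}+b_k^{ij}|-|a_k^{ij}-b_k^{ij}|\big).\label{eq:layer2}
\end{gather}
\end{subequations}
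In view of \eqref{eq:relu}, this makes $\pm\bm{z}_{k+1}$ an affine function of $\bm{h}_k\eqdef(\rho(\bm{z}_k),\rho(-\bm{z}_k))$, with weights in $\{0,\pm1,\pm c_k/2,\pm c_k\}$.

For $K\geq1$, the hidden layers $\bm{h}_0,\ldots,\bm{h}_{K-1}$ and the output $(S_K^i)_{i\in[m]}$ therefore form a ReLU FNN $\bm{\Phi}_K$. It has depth $K+1$, width $4mn+2m\leq6mn$, and $\mathcal{B}(\bm{\Phi}_K)\leq\max\{1,D\}$. By Proposition~\ref{prop:main}, it vanishes when $\bm{W}=\bm{0}$ or $\bm{x}=\bm{0}$, and
\begin{equation}
\label{eq:error}
\|\bm{\Phi}_K(\bm{W},\bm{x})-\bm{W}\bm{x}\|_{L^\infty}\leq nc_K^2=nD^24^{-K}.
\end{equation}
Let $\lambda\eqdef\max\{1,\log_2(nD^2/\varepsilon)\}$ and $K\eqdef\lceil\lambda/2\rceil\leq\lambda$. Then the error is at most $\varepsilon$, and $K+1\leq2\lambda$. \hfill$\blacksquare$

\section{Proof of Corollary~\ref{cor:complex}}
\label{app:complex}
Apply Theorem~\ref{thm:main}, with $(2m,2n)$ in place of $(m,n)$, to
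\[
\begin{bmatrix}\operatorname{Re}(\bm{W}\bm{x})\\ \operatorname{Im}(\bm{W}\bm{x})\end{bmatrix}
=\begin{bmatrix}\operatorname{Re}\bm{W}&-\operatorname{Im}\bm{W}\\ \operatorname{Im}\bm{W}&\operatorname{Re}\bm{W}\end{bmatrix}
\begin{bmatrix}\operatorname{Re}\bm{x}\\ \operatorname{Im}\bm{x}\end{bmatrix}.
\]
Each entry on the right is an input coordinate up to sign. Hence $\bm{z}_0$ is still linear in the input with coefficients $0,\pm1$, and the later layers are unchanged. \hfill$\blacksquare$

\section{Proofs of Proposition~\ref{prop:grad} and Theorem~\ref{thm:sob}}
\label{app:sob}
\subsection{Proof of Proposition~\ref{prop:grad}}
The function $s_k$ is built from affine maps and absolute values, so $e_k$ is Lipschitz on the square. On each of the four sectors bounded by the lines $a=\pm b$, a step of \eqref{eq:step} applies one fixed map from \eqref{eq:sorted} to $(a,b)$ and then a translation. By induction, the square splits into finitely many polygons, on each of which $(a_k,b_k)$ is one of
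\[
\pm(w-\alpha,\,x-\beta),\qquad\pm(x-\beta,\,w-\alpha),
\]
with constants $\alpha,\beta$. Inside such a polygon, Proposition~\ref{prop:main} gives $e_k=a_kb_k=(w-\alpha)(x-\beta)$ and
\[
|\partial_we_k|+|\partial_xe_k|=|a_k|+|b_k|\leq2c_k.
\]
The edges of the polygons have measure zero. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:sob}}
Take $\bm{\Phi}_K$ from Appendix~\ref{app:main} with $K\eqdef\lceil\log_2(R/\varepsilon)\rceil$. It vanishes when $\bm{W}=\bm{0}$ or $\bm{x}=\bm{0}$. The $i$-th entry of $\bm{W}\bm{x}-\bm{\Phi}_K$ is $\sum_je_K(w_{i,j},x_j)$, and each input occurs in at most one term of this sum. By \eqref{eq:error} and Proposition~\ref{prop:grad},
\[
\|\bm{\Phi}_K-\bm{W}\bm{x}\|_{\bm{\mathcal{W}}^{1,\infty}}\leq\max\{nc_K^2,2c_K\}\leq R\,2^{-K}\leq\varepsilon.
\]

A layer has at most $4mn$ neurons of type \eqref{eq:layer1}, with at most $3$ nonzero weights each. It has at most $2m$ neurons of type \eqref{eq:layer2}, with at most $4n+2$ nonzero weights each. These counts also bound the first and the last affine map. So each of the $K+1$ affine maps has at most $24mn$ nonzero weights, and $\mathcal{N}(\bm{\Phi}_K)\leq6mn(K+2)$. Hence $\mathcal{L}(\bm{\Phi}_K)$, $\mathcal{M}(\bm{\Phi}_K)$, and $\mathcal{N}(\bm{\Phi}_K)$ are all at most $24mn(K+1)\leq24mn\log_2(4R/\varepsilon)$. \hfill$\blacksquare$

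\end{document}
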